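# LOCAL SUPERLINEAR CONVERGENCE OF DIRECT UPDATES OF CHOLESKY AND OTHER HESSIAN FACTORS, WITHOUT BOUNDED DETERIORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The purpose of updating a factor of the Hessian approximation is to avoid factorizing it again. We study a direct update of the Cholesky factor: the regularized least change that fits one linearized component of the quasi-Newton condition. It preserves any sparsity pattern closed under fill-in, uses one gradient per iteration, and costs a fixed multiple of a triangular solve.

Suppose that the Hessian at the minimizer is positive definite, has the given pattern, and satisfies a Hölder condition there. We prove that the method converges Q-superlinearly, with unit steps and no restarts, from every sufficiently close initial point and factor. The theorem also holds for Kronecker products of factors, and for every analytic parametrization, with surjective derivative, of a linear space of Hessians or inverse Hessians. We show that already in three variables the update has no bounded deterioration property in any smooth measure of error. The convergence proof uses instead the symmetry of the Hessian and a potential built from a Lipschitz stratification.

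Keywords: Unconstrained Optimization, Cholesky Factorization, Sparse Quasi-Newton Update, Superlinear Convergence

## ABSTRAK

Makalah ini membahas penyesuaian langsung faktor Cholesky yang mempertahankan setiap pola jarang yang tertutup terhadap *fill-in*, dengan biaya sebanding dengan banyaknya entri faktor. Misalkan Hessian di titik minimum definit positif, mempunyai pola tersebut, dan memenuhi syarat Hölder. Jika titik awal dan faktor awal cukup dekat, metode ini konvergen Q-superlinear tanpa faktorisasi ulang, meskipun sifat *bounded deterioration* pada umumnya tidak berlaku.

Kata Kunci: Optimasi Tak Berkendala, Faktorisasi Cholesky, Kekonvergenan Superlinear

## INTRODUCTION

Let $f:R^n\to R$ be twice continuously differentiable, and let $B$ approximate its Hessian. A quasi-Newton method takes the step $s=-B^{-1}\nabla f(x)$, observes $y=\nabla f(x+s)-\nabla f(x)$, and corrects $B$ towards the condition $B^+s=y$.

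Hart (1990) makes the correction directly in the triangular factors of $B$. Mahmood proposes a symmetric version, in which $B=LL^T$ and

$$L^+r=y,\qquad L^{+T}s=r,$$

with $r$ a multiple of $L^Ts$, and states a local convergence theorem for it. That update is not defined on a full neighborhood of the solution. To see this, take

$$f(x)=\tfrac12\|x\|^2,\qquad L=\begin{bmatrix}1&0\\ \varepsilon&1\end{bmatrix},\qquad s=t\begin{bmatrix}-\varepsilon\\1\end{bmatrix},\qquad x=-LL^Ts,$$

with $\varepsilon,t\ne0$ arbitrarily small. Then $r_1=0$ and $y_1\neq0$, so no lower triangular $L^+$ satisfies $L^+r=y$. The underlying question remains: can a small, direct correction of the entries of $L$ give superlinear convergence?

For dense matrices the BFGS update can be carried out on the factor (Gill and Murray, 1972). For sparse matrices the known methods give up something.

- The update of Toint (1977) may lose positive definiteness and does not supply a factor.
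- Fletcher (1995) solves a nonlinear subproblem at each step, and Yamashita (2008) rebuilds the factors from dense clique submatrices.
- Dennis and Marwil (1982) and Martínez (1990a) update sparse factors directly, but their superlinear results use restarts.
- Johnson and Austria (1983) need no restarts, but store the inverse of a triangular factor, which is usually dense.

The general least change theory (Broyden, Dennis and Moré, 1973; Dennis and Walker, 1981; Martínez, 1990b) rests on bounded deterioration, obtained by projecting onto affine sets. The equation $LL^Ts=y$ is not affine in $L$. Theorem 1 shows that, for the update studied here, no smooth measure of error restores bounded deterioration.

The main result is Theorem 2. It says that local superlinear convergence holds nevertheless, for every parametrization that is *flat* in the sense of Definition 1. The sparse Cholesky factorization is one case. To my knowledge, no published local theory covers direct secant updates in arbitrary analytic coordinates.

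Some of the ingredients are known. Scalar quasi-Newton conditions, with another test vector, are used by Dennis and Wolkowicz (1993). Li (2018) fits triangular and Kronecker factors by gradient steps, using random probes. Lipschitz stratifications are due to Mostowski (1985), and Lai and Song (2025) apply them to subgradient methods. Our rate has the form known for dense BFGS (Rodomanov and Nesterov, 2021).

Throughout, $\|\cdot\|$ is the Euclidean or the induced operator norm. Matrices regarded as parameters carry the Frobenius inner product.

## THE CHOLESKY UPDATE

Let the approximation be a symmetric matrix $B(\theta)$ depending on $\theta\in R^N$, and fix any $\tau>0$. Given $x$ and $\theta$, with $B=B(\theta)$ positive definite, put

$$s=-B^{-1}\nabla f(x),\qquad x^+=x+s,\qquad q=-B^{-1}\nabla f(x^+). \tag{1}$$

The method stops if it meets a zero gradient. Since $Bq=Bs-y$, the component of the quasi-Newton residual along $q$ is

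$$q^T(Bs-y)=q^TBq>0.$$

Define $G\in R^N$ by $G^Th=q^TDB(\theta)[h]\,s$ for all $h$. The update is

$$\theta^+=\theta-\frac{q^TBq}{\|G\|^2+\tau\|q\|^2\|s\|^2}\,G. \tag{2}$$

Now let $\mathcal P$ be a set of $N$ lower triangular positions containing the diagonal. Suppose it is closed under fill-in: if $(i,k),(j,k)\in\mathcal P$ and $i>j>k$, then $(i,j)\in\mathcal P$. The symbolic Cholesky factorization of any sparse matrix gives such a set. Let $\theta$ consist of the entries of a matrix $L$ supported on $\mathcal P$, and let $B=LL^T$. With

$$r=-L^{-1}\nabla f(x),\quad s=L^{-T}r,\quad r'=-L^{-1}\nabla f(x^+),\quad q=L^{-T}r',$$

formula (2) becomes, for $(i,j)\in\mathcal P$,

$$G_{ij}=q_ir_j+s_ir'_j,\qquad l_{ij}^+=l_{ij}-\frac{\|r'\|^2}{\|G\|_F^2+\tau\|q\|^2\|s\|^2}\,G_{ij}. \tag{3}$$

**Lemma 1**

The change $h=\theta^+-\theta$ minimizes

$$\tau\|h\|^2+\left(\frac{q^T\big((B+DB(\theta)[h])s-y\big)}{\|q\|\,\|s\|}\right)^2 .$$

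In case (3), an iteration needs one new gradient, $O(N)$ arithmetic operations and $N+O(n)$ storage.

*Proof*

The numerator equals $q^TBq+G^Th$, and setting the derivative in $h$ to zero gives (2). An iteration of (3) consists of four triangular solves, one pass over $\mathcal P$ to find $\|G\|_F$, and one pass to overwrite $L$. ∎

## THE CONVERGENCE OF THE UPDATE

**Assumption I**

(a) $f$ is twice continuously differentiable near $x^*$, and $\nabla f(x^*)=0$.

(b) $A=\nabla^2f(x^*)$ is positive definite.

(c) $\|\nabla^2f(x)-A\|\le K\|x-x^*\|^p$ near $x^*$, for some $K$ and $0<p\le1$.

**Definition 1**

The parametrization $B$ is *flat at* $(\theta^*,A)$ if, near $\theta^*$,

$$B(\theta)=A^{1/2}\psi(Z(\theta))A^{1/2},$$

where

- $\psi$ is a real analytic function of one variable, with $\psi(0)=1$ and $\psi'(0)\ne0$;
- $Z$ is a real analytic map into a linear space $\mathcal M$ of symmetric matrices, with $Z(\theta^*)=0$ and $DZ(\theta^*)$ onto $\mathcal M$.

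**Assumption II**

$B$ is flat at $(\theta^*,A)$. We write $E(\theta)=B(\theta)-A$.

**Lemma 2**

Let $B(\theta^*)=A$. Assumption II holds in each of these cases.

(a) $B$ is an analytic map into a linear space of symmetric matrices, and its derivative at $\theta^*$ is onto that space.

(b) The map $\theta\mapsto B(\theta)^{-1}$ has the property in (a).

(c) $B=LL^T$, with $L$ supported on $\mathcal P$.

(d) $B=L_1L_1^T\otimes\cdots\otimes L_mL_m^T$, with full lower triangular factors $L_i$.

*Proof*

For (a), take $\psi(t)=1+t$ and $Z=A^{-1/2}BA^{-1/2}-I$. For (b), take $\psi(t)=1/(1+t)$ and $Z=A^{1/2}B^{-1}A^{1/2}-I$.

In (c), closure under fill-in puts $LL^T$ in the $N$-dimensional space of symmetric matrices whose lower triangle is supported on $\mathcal P$. If $HL^T+LH^T=0$ with $H$ lower triangular and $L$ invertible, then $L^{-1}H$ is both triangular and skew, so $H=0$. The derivative is therefore bijective, and (a) applies.

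In (d), write $A=A_1\otimes\cdots\otimes A_m$ with $A_i=L_i^*L_i^{*T}$. Each map $L_i\mapsto Z_i=\log(A_i^{-1/2}L_iL_i^TA_i^{-1/2})$ is a local diffeomorphism. Take $\psi(t)=e^t$ and $Z=\sum_i I\otimes\cdots\otimes Z_i\otimes\cdots\otimes I$. ∎

We first show that the usual route to convergence is closed.

**Theorem 1**

Let $n=3$ and $f(x)=\frac12\|x\|^2$, and let $\mathcal P$ be the whole lower triangle. Let $V$ be continuous near $L^*=I$ and continuously differentiable away from $I$, with a strict local minimum at $I$. Then there are no constants $\alpha_1,\alpha_2$ for which update (3) satisfies

$$V(L^+)\le(1+\alpha_1\sigma)V(L)+\alpha_2\sigma,\qquad \sigma=\max\{\|x\|,\|x^+\|\}^p,$$

throughout a neighborhood of $(0,I)$.

*Proof*

Suppose the inequality holds. Scaling $x$ does not change $L^+$. Letting $x\to0$ therefore gives $V(L^+)\le V(L)$ for all $L$ near $I$ and all step directions with $q\neq0$.

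For small $w\ne0$, let $L(w)$ be the Cholesky factor of $I+ww^T$. Take nonzero vectors $s\perp w$ and $b$, and a symmetric $F$ with $Fs=(I+ww^T)b$. Apply the update, with direction $s$, to the factor $L_t$ of $I+ww^T+tF$. Then $q=tb+O(t^2)$, so for some $\kappa>0$

$$V(L_t^+)-V(L_t)=-t\kappa\, b^TDB[\nabla V]\,s+o(t),$$

where the derivatives are taken at $L(w)$. Both signs of $t$ and all $b$ are allowed, so $DB[\nabla V]s=0$ for every $s\perp w$. Hence $DB[\nabla V]$ is a multiple of $2ww^T=DB[DL(w)[w]]$. Since $DB$ is injective, $\nabla V$ is a multiple of $DL(w)[w]$. Thus $V(L(w))$ is constant along curves annihilated by the analytic one-form

$$\omega=\langle DL(w)[w],\,dL(w)\rangle .$$

We check that $\omega\wedge d\omega\not\equiv0$. Put $a_j=w_j^2$ and $m_j=1+a_1+\dots+a_j$, with $m_0=1$. Then

$$l_{jj}=\sqrt{m_j/m_{j-1}},\qquad l_{ij}=w_iw_j/\sqrt{m_jm_{j-1}}\quad(i>j).$$

Expand $L=I+Q_2+Q_4+\cdots$ in homogeneous terms. The lowest order term of $\omega\wedge d\omega$ is $2\,d\|Q_2\|_F^2\wedge d\mu$, where $\mu=\langle Q_4,dQ_2\rangle$. Up to an exact form,

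$$-4\mu=a_1a_2\,da_2+a_3(a_1+a_2)\,da_3+a_1\,d(a_1a_2+a_1a_3)+(2a_1+a_2)\,d(a_2a_3).$$

Also $\|Q_2\|_F^2=\frac14\sum_j a_j^2+\sum_{i>j}a_ia_j$. At $a=(1,1,1)$ these give

$$d\|Q_2\|_F^2=\tfrac52(da_1+da_2+da_3),$$

$$-4\,d\mu=4\,da_1\wedge da_2+4\,da_1\wedge da_3+2\,da_2\wedge da_3 .$$

Their product is $5\,da_1\wedge da_2\wedge da_3\ne0$.

By analyticity, $\omega\wedge d\omega\neq0$ on a dense open set. On this set nearby points are joined by short curves annihilated by $\omega$ (Chow, 1939), so $V(L(w))$ is locally constant there. Its gradient is continuous, and therefore vanishes on a whole punctured ball. It follows that $V(L(w))=V(I)$ for small $w$, a contradiction. ∎

The proof of Theorem 1 used an arbitrary direction $q$. In the actual iteration, $q$ is nearly the *next step*. So if $Eq$ is large, the next residual is large as well. We shall construct a potential whose error terms involve only $Es$ and $Eq$. The construction starts from a vector field that has the right effect on $B$ but need not be a gradient.

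**Lemma 3**

Under Assumption II there is an analytic vector field $v$ near $\theta^*$, with $v(\theta^*)=0$ and $Dv(\theta^*)=I$, such that

$$DB(\theta)[v(\theta)]=E(\theta)+E(\theta)Y(\theta),\qquad Y(\theta)\to0\ \text{ as }\theta\to\theta^*.$$

*Proof*

Complete $Z$ to an analytic chart $\Phi=(Z,Z')$ with $\Phi(\theta^*)=0$, and put $v=(D\Phi)^{-1}\Phi$. Then $v(\theta^*)=0$, $Dv(\theta^*)=I$ and $DZ[v]=Z$. Hence $DB[v]=A^{1/2}Z\psi'(Z)A^{1/2}$.

Write $t\psi'(t)=(\psi(t)-1)(1+\chi(t))$. The function $\chi$ is analytic near $0$, and $\chi(0)=0$. Take $Y=A^{-1/2}\chi(Z)A^{1/2}$. ∎

Three known results are needed. For a vector field $u$, let $\|u\|_{\rm Lip}$ be the sum of its supremum norm and its Lipschitz constant. Compact sets defined by finitely many analytic equations and inequalities are subanalytic.

**Lemma 4 (Parusiński, 1994; see also Nguyen and Valette, 2016)**

Let $X\subset R^d$ be compact and subanalytic, and let finitely many compact subanalytic subsets of $X$ be given. There are compact subanalytic sets

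$$\emptyset=X_{-1}\subset X_0\subset\dots\subset X_d=X$$

and a constant $\Gamma$ with the following properties.

(i) Each $M_j=X_j\setminus X_{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. Each given subset is a union of connected components of the $M_j$, called *strata*.

(ii) Call a field *tangent* if its value at each point of its domain is tangent to the stratum through that point. If $F$ is compact and $X_{j-1}\subset F\subset X_j$, then every Lipschitz tangent field $u$ on $F$ extends to a tangent field on $X_j$ of norm at most $\Gamma\|u\|_{\rm Lip}$.

**Lemma 5 (Kurdyka, 1992)**

Every bounded subanalytic set is a finite disjoint union of sets $Q$ with this property: for some constant $\Gamma$, any $z,z'\in Q$ are joined in $Q$ by a path of length at most $\Gamma\|z-z'\|$.

**Lemma 6 (Whitney's extension theorem; Glaeser, 1958)**

Let $F\subset R^d$, and let $\nu:F\to R^d$ satisfy, for all $z,z'\in F$,

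$$\|\nu(z)-\nu(z')\|\le M\|z-z'\|,\qquad |\nu(z)^T(z'-z)|\le M\|z-z'\|^2.$$

Then there is $W\in C^1(R^d)$ with $W=0$ and $\nabla W=\nu$ on $F$, whose gradient has Lipschitz constant at most $\Gamma M$. Here $\Gamma$ depends only on $d$.

The next lemma says that every Lipschitz field is a gradient plus a tangent field. In Lemmas 7–9, $\Gamma$ denotes constants that may depend on the stratification and on the map $B$, but not on the fields.

**Lemma 7**

In the setting of Lemma 4, suppose $X_0\neq\emptyset$. For every Lipschitz field $w$ on $X$ there is $W\in C^1(R^d)$ such that $w-\nabla W$ is tangent on $X$ and, on $X$,

$$\|\nabla W\|_{\rm Lip}\le\Gamma\|w\|_{\rm Lip}.$$

*Proof*

Let $P_z$ be the orthogonal projection onto the tangent space of the stratum through $z$. For $z\in M_j$ with $j\ge1$, put $\ell(z)=\operatorname{dist}(z,X_{j-1})$. We claim that

$$\|P_z-P_{z'}\|\le\Gamma\|z-z'\|/\ell(z),\qquad z,z'\in M_j. \tag{4}$$

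Let $e$ be a unit tangent vector at $z$. The field equal to $\ell(z)e$ at $z$ and to $0$ on $X_{j-1}$ has norm at most $1+\operatorname{diam}X$. Its extension from Lemma 4 is tangent at $z'$, so

$$\ell(z)\|(I-P_{z'})e\|\le\Gamma\|z-z'\|.$$

Orthogonal projections of equal rank satisfy $\|P_z-P_{z'}\|=\|(I-P_{z'})P_z\|$, and (4) follows.

Split every $M_j$ into pieces by Lemma 5, and list the pieces in order of increasing $j$. Starting from $u=w$, we subtract one gradient for each piece. Suppose that $u$ is tangent on the union $F$ of the earlier pieces, and let $Q\subset M_j$ be the next piece. Then $X_{j-1}\subset F\subset X_j$. Define

$$\nu(z)=(I-P_z)u(z),\qquad z\in X_j.$$

This field vanishes on $F$. We verify the two conditions of Lemma 6 on $F\cup Q$, with $M=\Gamma\|u\|_{\rm Lip}$.

*First condition.* If $j=0$, then $\nu=u$. Let $j\geq1$, and extend the restriction of $u$ to $X_{j-1}$ to a tangent field $\tilde u$ on $X_j$, by Lemma 4. The difference $\zeta=u-\tilde u$ vanishes on $X_{j-1}$, and $\nu(z)=(I-P_z)\zeta(z)$. Therefore

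$$\|\nu(z)\|\le\|\zeta(z)\|\le\Gamma\|u\|_{\rm Lip}\,\ell(z),\qquad z\in M_j. \tag{5}$$

This settles pairs with a point in $X_{j-1}$. For $z,z'\in M_j$, (4) and (5) give

$$\|\nu(z)-\nu(z')\|\le\|P_z-P_{z'}\|\,\|\zeta(z)\|+\|\zeta(z)-\zeta(z')\|\le\Gamma\|u\|_{\rm Lip}\|z-z'\|.$$

*Second condition.* If one of the points lies in $F$, then $\nu$ vanishes there, and the second condition follows from the first. Let $z\ne z'$ both lie in $Q$, so that $j\ge1$. Join them by a unit speed path $\gamma$ in $Q$ of length at most $\Gamma\|z-z'\|$. Almost everywhere $P_\gamma\gamma'=\gamma'$, and also $P_z\nu(z)=0$. Hence, by (4) and (5),

$$|\nu(z)^T(z'-z)|=\left|\int\nu(z)^T(P_{\gamma(t)}-P_z)\gamma'(t)\,dt\right|\le\Gamma\|u\|_{\rm Lip}\|z-z'\|^2.$$

Lemma 6 now gives $W_Q$ with $\nabla W_Q=\nu$ on $F\cup Q$. Since $X$ is bounded, $\|\nabla W_Q\|_{\rm Lip}\le\Gamma\|u\|_{\rm Lip}$ on $X$. The field $u-\nabla W_Q$ is tangent on $F\cup Q$, and it replaces $u$. There are finitely many pieces, so $W=\sum_QW_Q$ has the required properties. ∎

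We apply this in a larger space. Let $X$ be a small closed ball about $(\theta^*,0)$ in the space of pairs $(\theta,S)$, where $S$ is a symmetric $n\times n$ matrix. Fix a stratification from Lemma 4 for the following subsets of $X$:

$$\{(\theta^*,0)\},\qquad\{S=0\},\qquad\{\operatorname{rank}(E(\theta)-S)\le k\}\quad(0\le k\le n). \tag{6}$$

**Lemma 8**

Let $u=(u_1,u_2)$ be a Lipschitz tangent field on $X$, split into its $\theta$ and $S$ components. For $\theta$ in a neighborhood of $\theta^*$ that does not depend on $u$, and all $a,b\in R^n$,

$$\big|a^TDB(\theta)[u_1(\theta,0)]\,b\big|\le\Gamma\|u\|_{\rm Lip}\big(\|E(\theta)a\|\,\|b\|+\|a\|\,\|E(\theta)b\|\big).$$

*Proof*

Write $E(\theta)=\sum_m\lambda_me_me_m^T$ with orthonormal $e_m$. Fix $i$ and $j$, and put

$$t=\max\{|\lambda_i|,|\lambda_j|\},\qquad S=\sum_{|\lambda_m|\le t}\lambda_me_me_m^T .$$

Since $\|S\|_F\le\|E(\theta)\|_F$, the point $(\theta,S)$ lies in $X$ when $\theta$ is near $\theta^*$. Both $e_i$ and $e_j$ lie in the kernel of $E(\theta)-S$.

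Take a $C^1$ curve in the stratum through $(\theta,S)$, with initial velocity $u(\theta,S)$. Let $H(\xi)$ be the value of $E-S$ along it. By (6), $H(\xi)$ has constant rank, so there are vectors $e(\xi)\in\ker H(\xi)$ tending to $e_j$ as $\xi\to0$. Now $e_i^T(H(\xi)-H(0))e(\xi)=0$. Dividing by $\xi$ and passing to the limit gives

$$e_i^T\big(DB(\theta)[u_1(\theta,S)]-u_2(\theta,S)\big)e_j=0.$$

The set $\{S=0\}$ is a union of strata, so $u_2(\theta,0)=0$. Moreover $\|u(\theta,S)-u(\theta,0)\|\le\sqrt n\,t\,\|u\|_{\rm Lip}$. It follows that

$$\big|e_i^TDB(\theta)[u_1(\theta,0)]\,e_j\big|\le\Gamma\|u\|_{\rm Lip}(|\lambda_i|+|\lambda_j|).$$

Expand $a$ and $b$ in the basis $e_m$ and sum over $i$ and $j$. ∎

**Lemma 9**

Under Assumption II, for every $\varepsilon>0$ there are $\delta>0$ and a function

$$V(\theta)=\tfrac12\|\theta-\theta^*\|^2+U(\theta),\qquad\|\theta-\theta^*\|\le\delta,$$

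such that $U(\theta^*)=0$, $\nabla U(\theta^*)=0$, $\nabla U$ is $\varepsilon$-Lipschitz, and for all $a,b\in R^n$

$$\big|a^T\big(DB(\theta)[\nabla V(\theta)]-E(\theta)\big)b\big|\le\varepsilon\big(\|E(\theta)a\|\,\|b\|+\|a\|\,\|E(\theta)b\|\big). \tag{7}$$

*Proof*

Let $v$ be the field of Lemma 3, and put $w_0(\theta)=v(\theta)-(\theta-\theta^*)$. Let $\pi$ be the nearest point projection onto the ball $\|\theta-\theta^*\|\le\delta$. Define $w(\theta,S)=(w_0(\pi(\theta)),0)$ on $X$. Since $w_0$ and $Dw_0$ vanish at $\theta^*$, we have $\|w\|_{\rm Lip}\to0$ as $\delta\to0$. The stratification does not depend on $\delta$.

Let $W$ be given by Lemma 7, and put

$$u=w-\nabla W,\qquad U(\theta)=W(\theta,0)-W(\theta^*,0).$$

The point $(\theta^*,0)$ is a stratum, so $u$ vanishes there. This gives $\nabla U(\theta^*)=0$. On the ball of radius $\delta$ we have $\nabla V(\theta)=v(\theta)-u_1(\theta,0)$, and hence

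$$DB[\nabla V]-E=EY-DB[u_1(\theta,0)].$$

The first term satisfies $|a^TEYb|\le\|Y\|\,\|Ea\|\,\|b\|$, and Lemma 8 bounds the second. The quantities $\sup\|Y\|$, $\|u\|_{\rm Lip}$ and $\|\nabla W\|_{\rm Lip}$ all tend to zero with $\delta$. So a sufficiently small $\delta$ gives the result. ∎

**Theorem 2**

Let Assumptions I and II hold, and let $\tau>0$. There are $\Delta_0>0$ and $C$ with the following property. If

$$\Delta=\|\theta_0-\theta^*\|+\|x_0-x^*\|^p\le\Delta_0,$$

then iteration (1)–(2) is well defined, every $B(\theta_k)$ is positive definite, $\|\theta_k-\theta^*\|\le C\Delta$, and

$$\sum_k\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^2\le C\Delta^2. \tag{8}$$

Consequently the iteration either reaches $x^*$ or converges to it Q-superlinearly, and

$$\|x_k-x^*\|\le\left(\frac{C\Delta^2}{k}\right)^{k/2}\|x_0-x^*\|,\qquad k\geq1. \tag{9}$$

The constant $C$ depends only on $\|A\|$, $\|A^{-1}\|$, $\|DB(\theta^*)\|$, $K$, $p$ and $\tau$. The radius $\Delta_0$ also depends on the parametrization and on the neighborhood in Assumption I.

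*Proof*

In this proof $c$ and $C$ are positive constants depending only on the six listed quantities. In particular, they do not depend on the number $\varepsilon\in(0,\frac12]$, which is chosen below.

Take $V$ and $\delta$ from Lemma 9. Then

$$\tfrac14\|\theta-\theta^*\|^2\le V(\theta)\le\tfrac34\|\theta-\theta^*\|^2. \tag{10}$$

Decrease $\delta$ so that, whenever $\|\theta-\theta^*\|\le\delta$ and $\|x-x^*\|\le\delta$, Assumption I(c) applies and

$$\tfrac12A\preceq B(\theta)\preceq2A,\qquad\|DB(\theta)\|\le1+\|DB(\theta^*)\|,$$

$$\|x-x^*\|\le2\|A^{-1}\|\,\|\nabla f(x)\|,\qquad\|x-B(\theta)^{-1}\nabla f(x)-x^*\|\le\tfrac12\|x-x^*\|.$$

Suppose, by induction, that $\|x_0-x^*\|\le\delta$, that $\theta_0,\dots,\theta_m$ lie within $\delta$ of $\theta^*$, and that $x_0,\dots,x_m\ne x^*$. For $k\le m$ write

$$B_k=B(\theta_k),\quad E_k=E(\theta_k),\quad\rho_k=\frac{\|q_k\|}{\|s_k\|},\quad\sigma_k=K\|x_k-x^*\|^p.$$

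The errors in $x$ are at least halved at each step. So $\sigma_k$ is nonincreasing and $\sum_k\sigma_k^2\le C\Delta^2$.

*The residual.* We have $E_ks_k-B_kq_k=y_k-As_k$, and this vector has norm at most $\sigma_k\|s_k\|$. Hence

$$\|E_ks_k\|\le(C\rho_k+\sigma_k)\|s_k\|,\qquad\rho_k\le C(\|\theta_k-\theta^*\|+\sigma_k). \tag{11}$$

*The correction.* When $q_k\ne0$, put

$$\phi_k=\frac{q_k^TB_kq_k}{\|s_k\|^2},\qquad\hat G_k=\frac{G_k}{\|s_k\|^2},\qquad\eta_k=\frac{\phi_k}{\|\hat G_k\|^2+\tau\rho_k^2}.$$

Then $h_k=\theta_{k+1}-\theta_k=-\eta_k\hat G_k$. From $c\rho_k^2\le\phi_k\le C\rho_k^2$ and $\|\hat G_k\|\le C\rho_k$ we obtain

$$c\le\eta_k\le C,\qquad\|h_k\|^2\le\eta_k\phi_k,\qquad\|h_k\|\le C\rho_k. \tag{12}$$

*The next step.* Let $k<m$. Both $B_{k+1}s_{k+1}$ and $B_kq_k$ equal $-\nabla f(x_{k+1})$. Thus $\|s_{k+1}\|\le C\|q_k\|$, and

$$s_{k+1}-q_k=B_{k+1}^{-1}(B_k-B_{k+1})q_k,$$

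$$E_kq_k=E_{k+1}s_{k+1}+A(s_{k+1}-q_k).$$

Together with (11) and (12), these identities give

$$\|E_kq_k\|\le C(\rho_k+\rho_{k+1}+\sigma_k)\|q_k\|. \tag{13}$$

*The potential.* Apply (7) with $a=q_k$ and $b=s_k$. Use (11), (13), and the bound $q_k^TE_ks_k\ge(\phi_k-\rho_k\sigma_k)\|s_k\|^2$. The result is

$$\nabla V(\theta_k)^T\hat G_k\ge\phi_k-C\rho_k\sigma_k-C\varepsilon\rho_k(\rho_k+\rho_{k+1}).$$

The gradient of $V$ has Lipschitz constant at most $\frac32$. By (12) and Young's inequality,

$$\begin{aligned}V(\theta_{k+1})-V(\theta_k)&\le-\eta_k\nabla V(\theta_k)^T\hat G_k+\tfrac34\eta_k\phi_k\\&\le-c\rho_k^2+C\sigma_k^2+C\varepsilon(\rho_k^2+\rho_{k+1}^2).\end{aligned}$$

Sum over $k<m$, use (10), and estimate the last term $\rho_m^2$ by (11):

$$\left(\tfrac14-C\varepsilon\right)\|\theta_m-\theta^*\|^2+(c-C\varepsilon)\sum_{k<m}\rho_k^2\le C\Delta^2 .$$

Fix $\varepsilon$ so that the two coefficients are at least $\frac18$ and $\frac c2$. This also fixes $\delta$. Using (11) once more for $\rho_m$, we get

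$$\|\theta_m-\theta^*\|^2+\sum_{k\le m}\rho_k^2\le C\Delta^2. \tag{14}$$

If the iteration does not stop at $x_{m+1}$, then (12) and (14) give $\|\theta_{m+1}-\theta^*\|\le C\Delta$. The constant is independent of $m$. For sufficiently small $\Delta_0$ this is at most $\delta$, and the induction continues.

Finally,

$$\|x_{k+1}-x^*\|\le C\|\nabla f(x_{k+1})\|\le C\rho_k\|s_k\|\le C\rho_k\|x_k-x^*\|.$$

So (14) implies (8), and the inequality of arithmetic and geometric means gives (9). ∎

**Corollary 1**

Let Assumption I hold, and let the lower triangle of $A=L^*L^{*T}$ be supported on $\mathcal P$, where $L^*$ is the Cholesky factor. From every $x_0$ sufficiently close to $x^*$, and every $L_0$ supported on $\mathcal P$ and sufficiently close to $L^*$, method (3) satisfies (8) and (9). The constant $C$ does not depend on $n$ or $\mathcal P$.

*Proof*

Closure under fill-in implies that $L^*$ is supported on $\mathcal P$. Apply Lemma 2(c) and Theorem 2, and note that $\|DB(L^*)[H]\|\le2\|A\|^{1/2}\|H\|_F$. ∎

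The pattern is required only of the Hessian at $x^*$. Hessians at other points may be dense.

## OPERATION COUNTS

No numerical experiments are reported. Table 1 compares the cost given by Lemma 1 with the standard cost of one sparse Cholesky factorization. The grids are ordered by nested dissection, and gradient evaluations are not counted.

Table 1.

| Pattern | One iteration of (3) | One factorization |
|---|---|---|
| Dense | $O(n^2)$ | $O(n^3)$ |
| Bandwidth $b$ | $O(nb)$ | $O(nb^2)$ |
| Square grid | $O(n\log n)$ | $O(n^{3/2})$ |
| Cubic grid | $O(n^{4/3})$ | $O(n^2)$ |

## CONCLUSION

Under Assumption I, a sparse Cholesky factor that starts close enough to $L^*$ can be corrected entry by entry, at the cost of a few triangular solves, and the iteration converges Q-superlinearly without another factorization. The same convergence holds in every flat parametrization. Symmetry has a specific role in the proof. It lets the error of the potential be measured on the two vectors $s$ and $q$, and the iteration itself tests $q$ one step later.

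The results have three limits.

1. They are local, and the radius $\Delta_0$ is not explicit.
2. The update fits one component of the quasi-Newton condition and does not enforce $B^+s=y$. Nothing is claimed for the least change update that enforces the whole equation.
3. Analytic parametrizations that are not flat are not covered. Lemmas 7 and 8 hold for them, but a replacement for Lemma 3 would be needed.

## REFERENCES

Broyden C. G., Dennis J. E. and Moré J. J. 1973. *On the local and superlinear convergence of quasi-Newton methods*. J. Inst. Math. Appl., 12: 223–245.

Chow W.-L. 1939. *Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung*. Math. Ann., 117: 98–105.

Dennis J. E. and Marwil E. S. 1982. *Direct secant updates of matrix factorizations*. Math. Comp., 38: 459–474.

Dennis J. E. and Walker H. F. 1981. *Convergence theorems for least-change secant update methods*. SIAM J. Numer. Anal., 18: 949–987.

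Dennis J. E. and Wolkowicz H. 1993. *Sizing and least-change secant methods*. SIAM J. Numer. Anal., 30: 1291–1314.

Fletcher R. 1995. *An optimal positive definite update for sparse Hessian matrices*. SIAM J. Optim., 5: 192–218.

Gill P. E. and Murray W. 1972. *Quasi-Newton methods for unconstrained optimization*. J. Inst. Math. Appl., 9: 91–108.

Glaeser G. 1958. *Étude de quelques algèbres tayloriennes*. J. Analyse Math., 6: 1–124.

Hart W. E. 1990. *Quasi-Newton methods for sparse nonlinear systems*. Memorandum CSM-151, University of Essex.

Johnson G. W. and Austria N. H. 1983. *A quasi-Newton method employing direct secant updates of matrix factorizations*. SIAM J. Numer. Anal., 20: 315–325.

Kurdyka K. 1992. *On a subanalytic stratification satisfying a Whitney property with exponent 1*. Lecture Notes in Math., 1524: 316–322.

Lai L. and Song M. 2025. *On the diameter of subgradient sequences in o-minimal structures*. Preprint.

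Li X.-L. 2018. *Preconditioned stochastic gradient descent*. IEEE Trans. Neural Netw. Learn. Syst., 29: 1454–1466.

Mahmood S. S. *The Cholesky update for unconstrained optimization*. Almustansiriya University.

Martínez J. M. 1990a. *A family of quasi-Newton methods for nonlinear equations with direct secant updates of matrix factorizations*. SIAM J. Numer. Anal., 27: 1034–1049.

Martínez J. M. 1990b. *Local convergence theory of inexact Newton methods based on structured least change updates*. Math. Comp., 55: 143–167.

Mostowski T. 1985. *Lipschitz equisingularity*. Dissertationes Math., 243.

Nguyen N. and Valette G. 2016. *Lipschitz stratifications in o-minimal structures*. Ann. Sci. Éc. Norm. Supér., 49: 399–421.

Parusiński A. 1994. *Lipschitz stratification of subanalytic sets*. Ann. Sci. Éc. Norm. Supér., 27: 661–696.

Rodomanov A. and Nesterov Y. 2021. *New results on superlinear convergence of classical quasi-Newton methods*. J. Optim. Theory Appl., 188: 744–769.

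Toint Ph. L. 1977. *On sparse and symmetric matrix updating subject to a linear equation*. Math. Comp., 31: 954–961.

Yamashita N. 2008. *Sparse quasi-Newton updates with positive definite matrix completion*. Math. Program., 115: 1–30.
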